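\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert {#1} \right\Vert}
\newcommand{\act}[1]{\left\langle {#1} \right\rangle}
\newcommand{\argmin}{\mathrm{argmin}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ba}{{\bf a}} \newcommand{\bb}{{\bf b}} \newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}} \newcommand{\bo}{{\bf o}} \newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}} \newcommand{\br}{{\bf r}} \newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}} \newcommand{\bx}{{\bf x}} \newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}} \newcommand{\bP}{{\bf P}} \newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}} \newcommand{\bxi}{\boldsymbol{\xi}}

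\title{The Cyclic Block Conditional Gradient Method\\ with Identical Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the cyclic block conditional gradient method converges when its $N$ blocks are identical, so that no ordering of the blocks is worse than another. For the adaptive stepsize and for exact line search, we show that the worst-case error after $k$ cycles is $LD^2\min\{N/k,\,1/\log(k+1)\}$, up to absolute constants, for all $N$ and $k$. Here $L$ is the smoothness constant and $D$ is the diameter of a block. Thus identical blocks, unlike distinct ones, admit a rate which is uniform in $N$. This rate is only logarithmic, whereas a predefined stepsize or a fresh random order in each cycle gives $O(1/k)$. The upper bound extends to problems with a bounded number of distinct blocks. We also show that the conditional gradient method which averages its last $N$ oracle outputs has a worst-case long-run error of order exactly $1/\log N$.
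\end{abstract}

\section{Introduction}\label{Sec:Intro}
Many large problems describe a population whose members interact only through their average decision. Examples are vehicles sharing a road network, appliances sharing a power supply, and atoms forming a mixture. When each member can minimize a linear function over its own feasible set, the conditional gradient (CG) method \cite{FW,LP,J} is a natural solver, see \cite{BLOPW}, and it is tempting to let the members, or blocks, move one at a time. Ideally such a scheme would
\begin{itemize}
	\item let each block move as far as is profitable;
	\item visit the blocks in a simple fixed order;
	\item need a number of passes which does not grow with the population.
\end{itemize}

Block versions of CG were analyzed in \cite{LJSP} for randomly sampled blocks. Beck, Pauwels and Sabach \cite{BPS} obtained rates for the Cyclic Block Conditional Gradient (CBCG) method, in which an iteration visits each of the $N$ blocks once. Other selection rules are treated in \cite{BRZ,BHPW}. For averaged problems, the estimate of \cite{BPS} after $k$ iterations is of order $1/k$ for the predefined stepsize, but of order $N/k$ for the adaptive stepsize, although the latter was much faster in their experiments. They asked whether the dependence on $N$ can be removed. The bound of \cite{BHPW}, for shorter steps, is also of order $N/k$.

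For coordinate descent, it is known that a cyclic order can cost a factor which grows with $N$. In the standard planar example \cite{OZ}, the blocks are distinct and badly ordered, each being almost parallel to the next. Sun and Ye \cite{SY} found a strongly convex quadratic with a permutation invariant Hessian on which the linear rate is poor in every fixed order, and random permutations repair that example \cite{LW}. In congestion games, the number of best-response rounds needed for a constant-factor approximation also grows with the number of players, although very slowly \cite{FFM}.

In this work we ask what CBCG does when \emph{all the blocks are the same}. This is the case of a homogeneous population. It also contains every CG problem, because a convex set is the average of $N$ copies of itself. If the blocks start from a common point, then all fixed orders are equivalent, and one could expect the factor $N$ to disappear. We show that it does disappear, but at an exponential price. For the adaptive stepsize and for exact line search, the worst-case error after $k$ iterations is, up to absolute constants,
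\begin{equation}\label{main}
	LD^2\min\left\{\frac{N}{k},\ \frac{1}{\log(k+1)}\right\}\qquad\text{for all } N,k\ge1 .
\end{equation}
The upper bound (Theorem \ref{T:Upper}) allows the order to change arbitrarily between iterations. It extends to problems with $M$ distinct blocks, with a factor $\sqrt M$ in the second term. The lower bound (Theorem \ref{T:Lower}) holds on a polytope, from a common starting point, and for every fixed order. To our knowledge, neither the existence of a rate uniform in $N$ nor its logarithmic form has been observed before.

Section \ref{Sec:Model} describes the model and the method, and Section \ref{Sec:Gap} collects properties of the block optimality measures. The upper bounds are proved in Section \ref{Sec:Upper} and the lower bound in Section \ref{Sec:Lower}. Section \ref{Sec:Further} compares \eqref{main} with the cases of distinct blocks and of random permutations, and derives a sharp result on CG with a sliding window.
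\medskip

{\bf Conventions.} Norms are Euclidean and $\log$ is the natural logarithm. Complex spaces carry the real inner product $\mathrm{Re}\sum_n\bar y_np_n$, and $\im$ is the imaginary unit. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line and which we do not try to optimize. A function is $L$-smooth if its gradient is $L$-Lipschitz. A convex $L$-smooth function $F$ on $\real^m$ satisfies (see \cite[Theorem 2.1.5]{N})
\begin{align}
	\norm{\nabla F(\bz')-\nabla F(\bz)}^2&\le 2L\left(F(\bz')-F(\bz)-\act{\nabla F(\bz),\bz'-\bz}\right),\label{breg}\\
	\norm{\nabla F(\bz')-\nabla F(\bz)}^2&\le L\act{\nabla F(\bz')-\nabla F(\bz),\bz'-\bz}.\label{coco}
\end{align}

\section{The Averaged Model and the Algorithm}\label{Sec:Model}
\subsection{Formulation and Standing Assumption}
For $\bx=(\bx_1,\ldots,\bx_N)\in(\real^m)^N$, we study the problem
\begin{equation}\label{problem}
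	\min_{\bx}\left\{H(\bx)\equiv F(\bar\bx)+\frac1N\sum_{i=1}^Ng_i(\bx_i)\right\},\qquad \bar\bx\equiv\frac1N\sum_{i=1}^N\bx_i .
\end{equation}
\begin{assumption}\label{Ass}
	{\rm (i)} Each $g_i:\real^m\to(-\infty,\infty]$ is proper, closed and convex. Its domain $X_i$ is compact and has diameter at most $D>0$.

	{\rm (ii)} The function $F:\real^m\to\real$ is convex and $L$-smooth, with $L>0$.
\end{assumption}
This is the model of \cite{BPS} with the linear map $({\bf I},\ldots,{\bf I})/N$. We write $H^*$ for the optimal value and $M$ for the number of distinct functions among $g_1,\ldots,g_N$. The blocks are \emph{identical} if $M=1$. In that case $H^*=\min(F+g_1)$ by convexity.

The function $\bx\mapsto F(\bar\bx)$ is $(L/N)$-smooth and the product domain has squared diameter at most $ND^2$. Hence $LD^2$ is the usual constant of the classical CG method on \eqref{problem}.

\subsection{The CBCG Method and Its Stepsizes}
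It is convenient to count single block updates, which we call \emph{steps}. Step $t$ updates block $i_t$ and leads from $\bx(t)$ to $\bx(t+1)$. For every $k\ge0$, the list $i_{kN},\ldots,i_{kN+N-1}$ is a permutation of the blocks, and the point after $k$ iterations is $\bx^k\equiv\bx(kN)$. The order is \emph{fixed} if $i_{t+N}=i_t$ for all $t$.
\bigskip

\noindent\fbox{\parbox{0.97\textwidth}{{\bf CBCG for problem \eqref{problem}}\\
{\bf Initialization.} $\bx(0)\in X_1\times\cdots\times X_N$.\\
{\bf General Step.} For $t=0,1,\ldots$,
\begin{itemize}
	\item[(i)] Set $\bz_t=\bar\bx(t)$, $\by_t=\nabla F(\bz_t)$ and $\ba_t=\bx_{i_t}(t)$, and compute
	\[\bp_t\in\argmin_{\bp}\left\{\act{\by_t,\bp}+g_{i_t}(\bp)\right\}.\]
	\item[(ii)] Choose $\alpha_t\in[0,1]$ and replace block $i_t$ by $\bb_t=\ba_t+\alpha_t(\bp_t-\ba_t)$.
\end{itemize}}}
\bigskip

Let $s_t\equiv\act{\by_t,\ba_t-\bp_t}+g_{i_t}(\ba_t)-g_{i_t}(\bp_t)$. We consider three stepsize strategies.
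\begin{itemize}
	\item {\bf Adaptive:} $\alpha_t=\min\{Ns_t/(L\norm{\bp_t-\ba_t}^2),1\}$, with $\alpha_t=1$ if $\bp_t=\ba_t$. This is the adaptive rule of \cite{BPS} with block constants $\beta_i=L$.
	\item {\bf Exact line search:} $\alpha_t$ minimizes $H(\bx(t+1))$ over $[0,1]$.
	\item {\bf Unit:} $\alpha_t=1$.
\end{itemize}
The first two never increase $H$, and we call them the \emph{descent strategies}.

\section{The Block Optimality Measures}\label{Sec:Gap}
We use the optimality measures of \cite{LJSP,BPS}, but treat the gradient and the block as independent variables. For $\by\in\real^m$ and $\bu\in X_i$, set
\begin{equation}\label{Gamma}
	\Gamma_i(\by,\bu)\equiv\max_{\bp\in X_i}\left\{\act{\by,\bu-\bp}+g_i(\bu)-g_i(\bp)\right\},\qquad
	S(\bx)\equiv\frac1N\sum_{i=1}^N\Gamma_i(\nabla F(\bar\bx),\bx_i).
\end{equation}
The function $\Gamma_i$ is non-negative, convex in $\bu$ and $D$-Lipschitz in $\by$, and
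\begin{equation}\label{diff}
	\Gamma_i(\by,\bu)-\Gamma_i(\by,\bu')=\act{\by,\bu-\bu'}+g_i(\bu)-g_i(\bu').
\end{equation}
Convexity of $F$ gives the standard bound $S(\bx)\ge H(\bx)-H^*$. Since $\Gamma_{i_t}(\by_t,\bp_t)=0$ and $\bz_{t+1}-\bz_t=(\bb_t-\ba_t)/N$, every run satisfies
\begin{equation}\label{basic}
	\Gamma_{i_t}(\by_t,\bb_t)\le\Gamma_{i_t}(\by_t,\ba_t)=s_t,\qquad\norm{\by_t-\by_{t'}}\le\frac{LD|t-t'|}{N}.
\end{equation}
We denote the decrease at step $t$ by $d_t\equiv H(\bx(t))-H(\bx(t+1))$.

\begin{lemma}\label{L:Descent}
	The inequality
	\begin{equation}\label{descent}
		d_t\ge\frac{\alpha s_t}{N}-\frac{\alpha^2LD^2}{2N^2}
	\end{equation}
	holds for all $\alpha\in[0,1]$ under the descent strategies, and for $\alpha=1$ under the unit strategy. In all three cases $H(\bx^1)-H^*\le2LD^2$.
\end{lemma}
\begin{proof}
	By smoothness of $F$ and convexity of $g_{i_t}$, the stepsize $\alpha$ decreases $H$ by at least
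	\begin{equation}\label{model}
		\frac{\alpha s_t}{N}-\frac{\alpha^2L\norm{\bp_t-\ba_t}^2}{2N^2}.
	\end{equation}
	The adaptive stepsize maximizes this expression, and exact line search maximizes the true decrease. This proves \eqref{descent}.

	Convexity of $F$ and \eqref{diff} give $Nd_t\le s_t-\Gamma_{i_t}(\by_t,\bb_t)$. Comparing with \eqref{descent} for $\alpha=1$, we get $\Gamma_{i_t}(\by_t,\bb_t)\le LD^2/(2N)$. By \eqref{basic}, it follows that $\Gamma_{i_t}(\by_N,\bb_t)\le2LD^2$ for $t<N$. Averaging over these $t$ gives $S(\bx^1)\le2LD^2$.
\end{proof}

\begin{lemma}\label{L:Gap}
	For any stepsizes and any $t\ge0$,
	\[
		S(\bx(t))\le\frac1N\sum_{v=0}^{2N-1}\left(s_{t+v}+D\norm{\by_{t+v}-\by_t}\right).
	\]
	If $t$ is a multiple of $N$, the sum may be stopped at $v=N-1$.
\end{lemma}
\begin{proof}
	Let $t+v$ be the first step, from $t$ on, which updates block $i$. Then $v$ lies in the stated range and $\ba_{t+v}=\bx_i(t)$. Hence $\Gamma_i(\by_t,\bx_i(t))\le s_{t+v}+D\norm{\by_{t+v}-\by_t}$. Different blocks give different values of $v$.
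\end{proof}

\section{Convergence Analysis}\label{Sec:Upper}
By Lemma \ref{L:Descent}, the numbers $s_t$ are small on average. In view of Lemma \ref{L:Gap}, it remains to control how far the gradient travels during an iteration. We do this in two ways, which give the two terms of \eqref{main}.

\subsection{A Rate Which Depends on the Number of Blocks}
The first estimate is essentially \cite[Theorem 4.13]{BPS} in the adaptive case. To cover exact line search for non-quadratic $F$, we measure progress by the change of the gradient, as is done for block minimization in \cite[Section 6]{HWRL}.

\begin{lemma}\label{L:Nk}
	Under either descent strategy, $H(\bx^k)-H^*\le11NLD^2/k$ for all $k\ge1$.
\end{lemma}
\begin{proof}
	We first show that
	\begin{equation}\label{suff}
		\norm{\by_{t+1}-\by_t}^2\le2Ld_t .
	\end{equation}
	The adaptive stepsize satisfies $Ns_t\ge\alpha_tL\norm{\bp_t-\ba_t}^2$. Thus \eqref{model} gives $d_t\ge\frac L2\norm{\bz_{t+1}-\bz_t}^2$, which implies \eqref{suff}. For exact line search, optimality of $\bb_t$ on the segment gives $\act{\by_{t+1},\ba_t-\bb_t}+g_{i_t}(\ba_t)-g_{i_t}(\bb_t)\ge0$. Hence $d_t\ge F(\bz_t)-F(\bz_{t+1})-\act{\by_{t+1},\bz_t-\bz_{t+1}}$, and \eqref{breg} applies.

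	Let $k\ge1$, $\delta_k=H(\bx^k)-H^*$ and $\Delta=\delta_k-\delta_{k+1}\le2LD^2$. By \eqref{suff} and the Cauchy--Schwarz inequality, $\norm{\by_{kN+v}-\by_{kN}}\le\sqrt{2NL\Delta}$ for $0\le v<N$. Summing \eqref{descent} over the iteration with $\alpha=\sqrt{\Delta/(2LD^2)}$ (or $\alpha\downarrow0$ if $\Delta=0$) gives
	\[
		\frac1N\sum_{v=0}^{N-1}s_{kN+v}\le\frac54\sqrt{2LD^2\Delta}.
	\]
	Lemma \ref{L:Gap} now yields $\delta_k^2\le2(\sqrt N+5/4)^2LD^2\Delta\le11NLD^2\Delta$. As long as $\delta_{k+1}>0$, we obtain $1/\delta_{k+1}\ge1/\delta_k+1/(11NLD^2)$. The result follows since $\delta_1\le2LD^2$.
\end{proof}

\subsection{A Rate Which Is Uniform in the Number of Blocks}
The idea of the second estimate is as follows. If $s_t=0$, then both $\ba_t$ and $\bb_t$ solve the linear subproblem at $\by_t$. If moreover the gradient moves, then the optimal value of this subproblem has a kink along the path of the gradient. With distinct blocks there can be such a kink at every step, in a different function each time. With identical blocks all the kinks belong to one Lipschitz function, and such a function cannot bend at all places and all scales. We make this quantitative by bounding first differences of the gradient by second differences.

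Fix $k\ge1$, and let $T=(k+2)N$ and $I=\{N,\ldots,N+T-1\}$. For $t\in\mathbb Z$, put $\tilde\by_t=\by_{t'}$ and $\tilde\bz_t=\bz_{t'}$, where $t'$ is the point of $[N,N+T]$ nearest to $t$. Number the blocks so that $g_1,\ldots,g_M$ are distinct, choose $\bc_\nu\in X_\nu$ for $\nu\le M$, and define
\[
	\bxi_t\equiv\left(\tilde\by_t,\ \frac{\Gamma_1(\tilde\by_t,\bc_1)}{D\sqrt M},\ldots,\frac{\Gamma_M(\tilde\by_t,\bc_M)}{D\sqrt M}\right),\qquad
	Y_v\equiv\sum_{t\in\mathbb Z}\norm{\bxi_{t+v}-\bxi_t}^2 .
\]
The Lipschitz property of $\Gamma_\nu$ gives
\begin{equation}\label{lift}
	\norm{\tilde\by_{t'}-\tilde\by_t}^2\le\norm{\bxi_{t'}-\bxi_t}^2\le2\norm{\tilde\by_{t'}-\tilde\by_t}^2\qquad\text{for all }t,t'\in\mathbb Z.
\end{equation}

\begin{lemma}\label{L:Second}
	For any stepsizes, there are vectors $\bu_j$, $j\in I$, with $\norm{\bu_j}\le6\sqrt MLD/N$, such that for all $v\ge1$,
	\[
		Y_v\le\frac{10Lv}{N}\sum_{j\in I}s_j+\sum_{w=1}^v\sum_{j\in I}\act{\bxi_{j+w}-2\bxi_j+\bxi_{j-w},\bu_j}.
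	\]
\end{lemma}
\begin{proof}
	Let $G_j(\by)=\Gamma_{i_j}(\by,\ba_j)+\Gamma_{i_j}(\by,\bb_j)$. By \eqref{diff} and the non-negativity of $\Gamma_{i_j}$,
	\[
		\act{\by'-\by,\bb_j-\ba_j}\le\Gamma_{i_j}(\by',\bb_j)+\Gamma_{i_j}(\by,\ba_j)\qquad\text{for all }\by,\by'.
	\]
	The vector $N(\tilde\bz_{t+v}-\tilde\bz_t)$ is the sum of $\bb_j-\ba_j$ over those $j\in I$ with $t\le j<t+v$. We use \eqref{lift} and \eqref{coco}, sum over $t$, and exchange the order of summation, which gives
	\begin{align}
		Y_v&\le\frac{2L}{N}\sum_{j\in I}\left[\sum_{w=1}^v\Gamma_{i_j}(\tilde\by_{j+w},\bb_j)+\sum_{w=0}^{v-1}\Gamma_{i_j}(\tilde\by_{j-w},\ba_j)\right]\nonumber\\
		&\le\frac{2L}{N}\sum_{j\in I}\left[s_j+\sum_{w=1}^v\left(G_j(\tilde\by_{j+w})+G_j(\tilde\by_{j-w})\right)\right].\label{sym}
	\end{align}
	Let $\nu\le M$ satisfy $g_{i_j}=g_\nu$, let $\be_\nu$ be the $\nu$th unit vector of $\real^M$, and put
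	\[
		\bu_j=\frac{2L}{N}\left(\ba_j+\bb_j-2\bc_\nu,\ 2D\sqrt M\,\be_\nu\right).
	\]
	Then $\norm{\bu_j}\le4LD\sqrt{M+1}/N\le6\sqrt MLD/N$. By \eqref{diff} with $\bu'=\bc_\nu$, the difference $\frac{2L}{N}G_j(\tilde\by_t)-\act{\bxi_t,\bu_j}$ does not depend on $t$. Therefore
	\[
		\frac{2L}{N}\left(G_j(\tilde\by_{j+w})+G_j(\tilde\by_{j-w})\right)=\frac{4L}{N}G_j(\by_j)+\act{\bxi_{j+w}-2\bxi_j+\bxi_{j-w},\bu_j}.
	\]
	We substitute this in \eqref{sym}, and use $G_j(\by_j)\le2s_j$ (see \eqref{basic}) and $1+4v\le5v$.
\end{proof}

The next technical lemma extracts a logarithmic gain from an inequality of this kind. It is in the spirit of Marchaud's inequality \cite{DL}, and is proved in Appendix \ref{App}.

\begin{lemma}\label{L:Tech}
	Let $\{\bxi_t\}_{t\in\mathbb Z}$ and $\{\bu_t\}_{t\in\mathbb Z}$ be sequences in a Euclidean space such that $\bxi_{t+1}-\bxi_t$ and $\bu_t$ vanish for all but finitely many $t$. Let $Y_v=\sum_t\norm{\bxi_{t+v}-\bxi_t}^2$ and $U=(\sum_t\norm{\bu_t}^2)^{1/2}$. Suppose that for some $\sigma\ge0$ and all $v\ge1$,
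	\begin{equation}\label{hyp}
		Y_v\le\sigma v+\sum_{w=1}^v\sum_t\act{\bxi_{t+w}-2\bxi_t+\bxi_{t-w},\bu_t}.
	\end{equation}
	Then, for all integers $J\ge0$ and $V\ge2^J$,
	\[
		\max_{1\le v\le V}\sqrt{Y_v}\le\frac{CV}{J+1}\left(U+\sqrt{2^J\sigma/V}\right).
	\]
\end{lemma}

\begin{lemma}\label{L:Average}
	Under any of the three stepsize strategies, for all $k\ge1$,
	\[
		\frac1{kN}\sum_{t=N}^{(k+1)N-1}S(\bx(t))\le\frac{C\sqrt MLD^2}{\log(1+\min\{k,N\})}.
	\]
\end{lemma}
\begin{proof}
	Let $n=\min\{k,N\}$. Summing \eqref{descent} over $I$ with $\alpha=1$ gives
	\begin{equation}\label{sums}
		\sum_{j\in I}s_j\le N\left(H(\bx^1)-H^*\right)+\frac{TLD^2}{2N}\le\frac{3TLD^2}{n}.
	\end{equation}
	By Lemma \ref{L:Second}, with $\bu_t={\bf 0}$ outside $I$, condition \eqref{hyp} holds with $\sigma=30TL^2D^2/(Nn)$ and $U\le6LD\sqrt{MT}/N$. Take $V=2N$ and $J=\lfloor\log_2(2n)\rfloor$. Then $2^J\sigma/V\le30TL^2D^2/N^2$ and $J+1\ge\log(1+n)$. Lemma \ref{L:Tech} gives
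	\[
		\max_{1\le v\le2N}\sqrt{Y_v}\le\frac{CLD\sqrt{MT}}{\log(1+n)}.
	\]
	Now sum Lemma \ref{L:Gap} over $N\le t<(k+1)N$. All the indices which occur belong to $I$, so \eqref{lift} and the Cauchy--Schwarz inequality yield
	\[
		\sum_{t=N}^{(k+1)N-1}S(\bx(t))\le2\sum_{j\in I}s_j+2D\max_{1\le v\le2N}\sqrt{TY_v}\le\frac{C\sqrt M\,TLD^2}{\log(1+n)}.
	\]
	It remains to note that $T\le3kN$.
\end{proof}

\begin{theorem}[Uniform rate for CBCG]\label{T:Upper}
	Let CBCG be run with the adaptive stepsize or with exact line search, with an arbitrary order of the blocks in each iteration. Then, for all $k\ge1$,
	\[
		H(\bx^k)-H^*\le CLD^2\min\left\{\frac Nk,\ \frac{\sqrt M}{\log(k+1)}\right\}.
	\]
\end{theorem}
\begin{proof}
	The first bound is Lemma \ref{L:Nk}. It implies the second one when $k>N^2$, since then $N/k\le1/\sqrt k\le1/\log(k+1)$. The case $k=1$ follows from Lemma \ref{L:Descent}. Let $2\le k\le N^2$. By monotonicity, $H(\bx^k)-H^*\le S(\bx(t))$ for all $t\le kN$. We apply Lemma \ref{L:Average} with $k-1$ in place of $k$, and use $\min\{k,N+1\}\ge\sqrt{k+1}$.
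\end{proof}

\section{Tightness of the Analysis}\label{Sec:Lower}
We now construct problems with identical blocks on which both descent strategies take unit steps and converge slowly. Section \ref{SSec:Realize} reduces this task to finding a sequence of oracle outputs and gradients with certain properties, and Section \ref{SSec:Rotate} provides the sequence.

\subsection{From Sequences to Problems}\label{SSec:Realize}
We use the interpolation theorem of Taylor, Hendrickx and Glineur \cite[Corollary 1]{THG}. It states that, given finitely many triples $(\bZ_t,\bY_t,F_t)$, there is a convex $L$-smooth function on the whole space with value $F_t$ and gradient $\bY_t$ at each $\bZ_t$ if and only if
\begin{equation}\label{interp}
	F_{t'}-F_t-\act{\bY_t,\bZ_{t'}-\bZ_t}\ge\frac1{2L}\norm{\bY_{t'}-\bY_t}^2\qquad\text{for all }t,t'.
\end{equation}
By a \emph{symmetric instance} we mean a problem \eqref{problem} satisfying Assumption \ref{Ass} in which all the $g_i$ are the indicator of one polytope, together with a starting point whose blocks are all equal. Such an instance can be rescaled to any prescribed $L$ and $D$ without changing the stepsizes or the ratio $(H-H^*)/(LD^2)$.

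\begin{lemma}\label{L:Realize}
	Let $T\ge N$ and $R,\ell,\gamma>0$. Let $\bp_j$ $(-N\le j\le T)$ and $\by_t$ $(0\le t\le T)$ be vectors in a Hilbert space, let $f_t\in\real$, and put $\bz_t=\frac1N\sum_{j=t-N}^{t-1}\bp_j$. Suppose that, for all $j$, $t$ and $t'$ in these ranges,
	\begin{itemize}
		\item[\rm(a)] $\norm{\bp_j}<R$;
		\item[\rm(b)] $\act{\by_t,\bp_j-\bp_t}\ge0$;
		\item[\rm(c)] $f_{t'}-f_t-\act{\by_t,\bz_{t'}-\bz_t}\ge\norm{\by_{t'}-\by_t}^2/(2\ell)$;
		\item[\rm(d)] $\act{\by_t,\bz_T-\bp_t}>\gamma$.
	\end{itemize}
	Then there is a symmetric instance on which CBCG, with unit stepsizes and any fixed order, has a unique oracle answer at each step $t<T$ and satisfies
	\[
		H(\bx(T))-H^*\ge\frac{\gamma}{216\,\ell R^2}\,LD^2 .
	\]
	The instance can be chosen so that both descent strategies produce the same first $T$ steps, provided that in addition
	\begin{itemize}
		\item[\rm(e)] $\act{\by_t,\bp_{t-N}-\bp_t}>24\ell\norm{\bp_t-\bp_{t-N}}^2/N$ for all $t$.
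	\end{itemize}
\end{lemma}
\begin{proof}
	We work in the finite-dimensional span of the given vectors. After dividing $\bp_j$ by $R$, $\by_t$ by $\ell R$, and $f_t$ and $\gamma$ by $\ell R^2$, we may assume that $R=\ell=1$. We will obtain $L=24$ and $D=3$.

	\emph{Step 1: removing ties.} Let $E(t,j)$ equal $0$ for $j=t$, $2$ for $t-N\le j<t$, and $1$ otherwise. Using new orthonormal vectors $\be_j$, replace $\bp_j$ by $\bp_j+\varepsilon\be_j$ and $\by_t$ by $\by_t+\varepsilon^2\sum_jE(t,j)\be_j$. The left side of (b) increases by $\varepsilon^3E(t,j)$. For $t'\ne t$, the left side of (c) increases by
	\[
		\varepsilon^3\Big(2-\frac1N\sum_{j=t'-N}^{t'-1}E(t,j)\Big)\ge\frac{\varepsilon^3}{N},
	\]
	while its right side increases by $O(\varepsilon^4)$. The other conditions are strict. For small $\varepsilon>0$, all the hypotheses are therefore preserved, and (b) is strict for $j\ne t$.

	\emph{Step 2: the objective.} The vectors $\bp_j$ with $j<0$ have to be replaced by a common starting point. Let $\tau_t=\max\{1-t/N,0\}$. Let $\bw_t=\frac1N\sum_{j=t-N}^{-1}\bp_j$ for $t<N$, and $\bw_t={\bf 0}$ for $t\ge N$. Fix $\lambda>216+\max_t\norm{\by_t}$ and define
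	\begin{gather*}
		\bZ_t=(\bz_t-\bw_t,\ \tau_t),\qquad\bY_t=(\by_t,\ 12\tau_t+\lambda),\\
		F_t=f_t+6\tau_t^2+\lambda\tau_t-\sum_{j=0}^{t-1}\act{\by_j,\bw_{j+1}-\bw_j}.
	\end{gather*}
	Given $t$ and $t'$, put $\tau=|\tau_t-\tau_{t'}|$ and $d=\norm{\by_t-\by_{t'}}$. The left side of \eqref{interp} equals the left side of (c) plus
	\[
		6\tau^2\pm\sum_{\min\{t,t'\}\le j<\max\{t,t'\}}\act{\by_t-\by_j,\bw_{j+1}-\bw_j}.
	\]
	Only the indices $j<N$ contribute. There are $N\tau$ of them, they lie within $N\tau$ of $\min\{t,t'\}$, and $\norm{\bw_{j+1}-\bw_j}\le1/N$. Adding (c) for the pairs $(j,j+1)$ and $(j+1,j)$ shows that $\norm{\by_{j+1}-\by_j}\le\norm{\bz_{j+1}-\bz_j}\le2/N$. Hence $\norm{\by_t-\by_j}\le d+2\tau$ for the contributing indices, and the left side of \eqref{interp} is at least
	\[
		\frac{d^2}{2}+6\tau^2-\tau(d+2\tau)\ge\frac{d^2}{4}+3\tau^2\ge\frac1{48}\norm{\bY_{t'}-\bY_t}^2 .
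	\]
	Thus a convex $24$-smooth function $\hat F$ interpolates these triples. We add one more real coordinate and set $F(\bZ,\zeta)=\hat F(\bZ)-\gamma\zeta$.

	\emph{Step 3: the run.} Let $X$ be the convex hull of the points
	\[
		\bP_j=(\bp_j,0,0)\quad(0\le j\le T),\qquad\bo=({\bf 0},1,0),\qquad\bq=(\bz_T,0,1).
	\]
	Its diameter is less than $3$. Start all the blocks at $\bo$, and suppose that the steps $0,\ldots,t-1$ have installed $\bP_0,\ldots,\bP_{t-1}$. Then the average of the blocks is $(\bZ_t,0)$, where the gradient is $(\bY_t,-\gamma)$. The inner products of this gradient with $\bP_j-\bP_t$ (for $j\neq t$), $\bo-\bP_t$ and $\bq-\bP_t$ are respectively
	\[
		\act{\by_t,\bp_j-\bp_t}>0,\qquad12\tau_t+\lambda-\act{\by_t,\bp_t}>216=LD^2,\qquad\act{\by_t,\bz_T-\bp_t}-\gamma>0 .
	\]
	So $\bP_t$ is the unique oracle answer, and a unit step installs it.

	The outgoing block $\ba_t$ is $\bo$ for $t<N$, and $\bP_{t-N}$ afterwards. If (e) holds, then in both cases $Ns_t>L\norm{\bP_t-\ba_t}^2$, so the adaptive stepsize is $1$. The derivative of the objective with respect to $\alpha\in[0,1]$ is at most $-s_t/N+L\norm{\bP_t-\ba_t}^2/N^2<0$, so exact line search also gives $1$.

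	Finally, $\bq=(\bZ_T,1)$ because $T\ge N$. Hence $H^*\le H(\bq,\ldots,\bq)=H(\bx(T))-\gamma$.
\end{proof}

\subsection{A Rotating Sequence}\label{SSec:Rotate}
We make identical blocks imitate distinct ones. Each oracle output carries a label, which encodes its position in the cycle. The gradient has a rotating component which selects the label of the block that is about to be updated. The incoming and outgoing labels then cancel, exactly or nearly, so that they hardly move the average. The label has to penalize a wrong position through a function with a sharp corner. The next lemma measures the price of this corner, and is the source of the logarithm.

\begin{lemma}\label{L:Fourier}
	Let $0<\eta\le1/4$ and $\Lambda(x)=\sqrt{2\sin^2x+2\eta^2}$. Then $\Lambda(x)\ge\sin x+\eta$, and $\Lambda(x)=c_0+\sum_{n\ge1}c_n\cos2nx$ with
	\[
		\sum_{n\ge1}n|c_n|\le K\equiv3+\log(1/\eta).
	\]
\end{lemma}
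\begin{proof}
	The first claim is the Cauchy--Schwarz inequality. The function $\Lambda$ is smooth, even and $\pi$-periodic, and differentiation gives
	\[
		\varrho(x)\equiv\Lambda''(x)+\Lambda(x)=\frac{\sqrt2\,\eta^2(1+\eta^2)}{(\sin^2x+\eta^2)^{3/2}},\qquad
		(1-4n^2)c_n=\frac2\pi\int_0^\pi\varrho(x)\cos2nx\,dx .
	\]
	The function $\varrho$ is positive and has the same mean as $\Lambda$, which is at most $3/2$. Its total variation on $[0,\pi]$ is at most $2\varrho(0)\le4/\eta$. Bounding the integral directly, and also after one integration by parts, we obtain $(4n^2-1)|c_n|\le3\min\{1,1/(\eta n)\}$. Therefore
	\[
		\sum_{n\ge1}n|c_n|\le\sum_{n\le1/\eta}\frac1n+\frac1\eta\sum_{n>1/\eta}\frac1{n^2}\le3+\log(1/\eta).\qedhere
	\]
\end{proof}

Let $N\ge13$ and $\omega=\pi/N$, so that $\tan\omega\le\min\{1/4,4/N\}$. Choose $\psi\in[\omega/2,\pi/2]$ with $\eta\equiv\sin\psi\le1/4$, and choose $0<h\le1/K$. Put
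\[
	\chi=\psi-\frac\omega2,\qquad A=\frac{h^2}{N\sin(\omega/2)},\qquad\beta=\frac{A\sin\chi\tan\omega}{h},\qquad\mu_j=1+\beta(T-j).
\]
Note that
\begin{equation}\label{params}
	2h^2/\pi\le A\le h^2,\qquad0\le\beta N\le4h\eta\le h .
\end{equation}
In the space $\mathbb C\times\ell^2(\mathbb C)\times\mathbb C\times\real$, we define
\begin{align*}
	\bp_j&=\left(he^{\im\omega j},\ \Big(\sqrt{n|c_n|/K}\;e^{2\im n\omega j}\Big)_{n\ge1},\ \mu_je^{2\im\omega j},\ \mu_j\right),\\
	\by_t&=\left(-\im he^{\im(\omega t-\psi)},\ \Big(h^2\,\mathrm{sign}(c_n)\sqrt{K|c_n|/n}\;e^{2\im n(\omega t-\psi)}\Big)_{n\ge1},\ -he^{2\im\omega t},\ h\right),
\end{align*}
and $f_t=-h\beta t$. The first component drives the average around a regular polygon. The next two form the label, and the slow decrease of $\mu_j$ pays for the descent.

\begin{lemma}\label{L:Rotate}
	If $T\ge N$ and $\beta(T+N)\le1$, then these sequences satisfy conditions {\rm(a)--(d)} of Lemma \ref{L:Realize} with $R=4$, $\ell=30$ and $\gamma=h/2$. They also satisfy {\rm(e)} if $\eta>2160/N$.
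\end{lemma}
\begin{proof}
	We have $1\le\mu_j\le2$, so $\norm{\bp_j}^2\le h^2+1+8<16$, which is (a). With $x=\omega(j-t)+\psi$, and using $\Lambda(\psi)=2\eta$, we compute
	\begin{equation}\label{score}
		\act{\by_t,\bp_j-\bp_t}=h^2\left(\Lambda(x)-\sin x-\eta\right)+h\mu_j\left(1-\cos2\omega(j-t)\right).
	\end{equation}
	Both terms are non-negative, which proves (b). The average of the second term over any $N$ consecutive values of $j$ is at least $h$, which proves (d).

	Next,
	\begin{equation}\label{move}
		N(\bz_{t+1}-\bz_t)=\bp_t-\bp_{t-N}=\left(2he^{\im\omega t},\ {\bf 0},\ -\beta Ne^{2\im\omega t},\ -\beta N\right).
	\end{equation}
	By \eqref{params}, this vector has squared norm at most $6h^2$. For $j=t-N$, the value of \eqref{score} is $2h^2\eta$. Hence (e) holds when $2\eta>24\cdot30\cdot6/N$, as claimed.

	It remains to prove (c). Fix $t$, let $W(v)$ be the left side of (c) for $t'=t+v$, and put $\theta=\omega v$. Then $W(0)=0$, and \eqref{move} gives, for positive and negative $v$,
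	\[
		W(v+1)-W(v)=\frac{2h^2}{N}\sin(\theta+\psi)-h\beta\cos2\theta .
	\]
	The solution of this recursion is
	\begin{align*}
		W(v)&=A\left(\cos\chi-\cos(\theta+\chi)\right)-h\beta\,\frac{\sin\theta\cos(\theta-\omega)}{\sin\omega}\\
		&=A(1-\cos\theta)\left[\cos\chi+\sin\chi\sin\theta-\sin\chi\tan\omega\,(1+\cos\theta)\right],
	\end{align*}
	where the second line uses $h\beta=A\sin\chi\tan\omega$. Since $0\le\sin\chi\le1/4$ and $\tan\omega\le1/4$, the bracket is at least $\sqrt{15}/4-1/4-1/8>1/2$. Thus $W(v)\ge h^2(1-\cos\theta)/\pi$. On the other hand, using $|\sin n\theta|\le n|\sin\theta|$, Lemma \ref{L:Fourier} and $hK\le1$,
	\begin{align*}
		\norm{\by_{t+v}-\by_t}^2&=2h^2(1-\cos\theta)+4h^4K\sum_{n\ge1}\frac{|c_n|}{n}\sin^2n\theta+4h^2\sin^2\theta\\
		&\le2h^2(1-\cos\theta)+8h^2\sin^2\theta\le18h^2(1-\cos\theta).
	\end{align*}
	As $18\pi<60$, condition (c) follows.
\end{proof}

We can now prove the lower bound in \eqref{main}.

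\begin{theorem}[Lower bound for identical blocks]\label{T:Lower}
	For all $N,k\ge1$ there is a symmetric instance on which CBCG, with an oracle that returns vertices, with any fixed order, and with either the adaptive stepsize or exact line search, satisfies
	\[
		H(\bx^k)-H^*\ge cLD^2\min\left\{\frac Nk,\ \frac1{\log(k+1)}\right\}.
	\]
	For $N\ge10^4$, every linear subproblem of the first $k$ iterations has a unique solution.
\end{theorem}
\begin{proof}
	Suppose that $N\ge10^4$. Take $T=kN$ and
	\[
		\eta=\max\left\{\frac{2500}{N},\frac1{4k}\right\},\qquad\psi=\arcsin\eta,\qquad h=\min\left\{\frac1K,\frac1{8\eta k}\right\}.
	\]
	Then $\eta\le1/4$ and $\psi\ge\omega/2$. By \eqref{params}, $\beta(T+N)\le4h\eta(k+1)\le1$. Lemmas \ref{L:Realize} and \ref{L:Rotate} give an instance with $H(\bx^k)-H^*\ge chLD^2$. Since $K\le3+\log(4k)$ and $1/(8\eta k)=\min\{N/(20000k),1/2\}$, the claim follows.

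	For $N<10^4$, the standard sparsity example \cite{J} is enough. Let the polytope be the unit simplex of $\real^{2(Nk+1)}$, let $F=\frac12\norm{\cdot}^2$, and start all the blocks at one vertex. Then $LD^2=2$. After $Nk$ steps the average has at most $Nk+1$ nonzero coordinates. The error is therefore at least $1/(4(Nk+1))\ge10^{-8}N/(8k)$.
\end{proof}

\section{Further Discussions}\label{Sec:Further}
\subsection{Distinct Blocks}\label{SSec:Distinct}
Some dependence on $M$ is necessary in Theorem \ref{T:Upper}, as the familiar planar example for the Kaczmarz method shows (see \cite{OZ}). Let $N\ge3$, $\omega=\pi/N$, $\bu_t=(\cos t\omega,\sin t\omega)$ and $\br_t=(\cos\omega)^t(-\sin t\omega,\cos t\omega)$. Take $F(\bz)=\frac12\norm{\bz+\br_0}^2$, let $g_i$ be the indicator of the segment $[-4\bu_i,4\bu_i]$, start at the origin, and use the order $1,\ldots,N$.

If $\by_t=\br_t$, then minimization along the line of the next block moves this block by $-N(\cos\omega)^t\sin\omega\,\bu_{t+1}$ and gives $\by_{t+1}=\br_{t+1}$. The successive moves of one block alternate in sign and have decreasing lengths at most $\pi$. They are therefore feasible, and both descent strategies make them. Thus $H^*=0$ and
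\[
	H(\bx^k)=\tfrac12(\cos\omega)^{2kN}\ge\tfrac12\left(1-\pi^2k/N\right),
\]
with $L=1$ and $D=8$. So for distinct blocks no rate, however slow, is uniform in $N$.

\subsection{Predefined Stepsizes and Random Permutations}\label{SSec:Random}
The slow rate needs both the long steps and the repeated order. For the predefined stepsize $2/(k+2)$, the constant in \cite[Theorem 4.5]{BPS} is at most $(2+1/N)LD^2$ on problem \eqref{problem}. The error is then at most $6LD^2/(k+1)$ in every order.

Drawing one random order and keeping it does not help, by Theorem \ref{T:Lower}. Drawing a new one in each iteration does. We include the short argument, which reduces to the classical CG recursion \cite{J}, for comparison.

\begin{proposition}\label{P:Random}
	If the orders are independent uniformly random permutations, then under either descent strategy $\mathbb E\,H(\bx^k)-H^*\le2LD^2/(k+2)$ for all $k\ge1$.
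\end{proposition}
\begin{proof}
	Condition on $\bx^k$, and let $0\le j<N$. The block updated at step $kN+j$ is uniformly distributed and still has its value from $\bx^k$. By \eqref{basic}, $\mathbb E\,s_{kN+j}\ge S(\bx^k)-LD^2j/N$. Let $\gamma=2/(k+2)$, and apply \eqref{descent} at this step with $\alpha$ equal to the length $l_j$ of $[j,j+1]\cap[0,\gamma N]$. Since $\sum_jl_j=\gamma N$ and $\sum_j(jl_j+l_j^2/2)=\gamma^2N^2/2$, summation gives
	\[
		\mathbb E\,H(\bx^{k+1})-H^*\le(1-\gamma)\left(H(\bx^k)-H^*\right)+\gamma^2LD^2/2 .
	\]
	The claim follows by induction, starting with $\gamma=1$ at $k=0$.
\end{proof}

\subsection{Implications for CG with a Sliding Window}
Let $X$ be a compact convex set of diameter at most $D$. A natural way to limit the memory of CG is to keep only the last $N$ oracle outputs:
\begin{equation}\label{window}
	\bz_t=\frac1N\sum_{j=t-N}^{t-1}\bp_j,\qquad\bp_t\in\argmin_{\bp\in X}\act{\nabla F(\bz_t),\bp},
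\end{equation}
with $\bp_{-N}=\cdots=\bp_{-1}\in X$. This is CBCG with identical blocks, a fixed order and unit stepsizes. If old outputs are instead discounted geometrically, we get CG with the constant stepsize $1/N$, whose limiting error is at most $LD^2/(2N)$ by the classical recursion. The two ways of forgetting turn out to be very different.

\begin{theorem}[Accuracy of a sliding window]\label{T:Window}
	Let $F$ be convex and $L$-smooth, and let $F^*=\min_XF$. Every run of \eqref{window} satisfies
	\[
		\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\left(F(\bz_t)-F^*\right)\le\frac{CLD^2}{\log(N+1)}.
	\]
	For every $N\ge13$ there is an instance on a polytope for which all the oracle answers are unique and $F(\bz_t)-F^*\ge cLD^2/\log(N+1)$ for all $t\ge N$.
\end{theorem}
\begin{proof}
	The first claim follows from Lemma \ref{L:Average} by letting $k\to\infty$.

	For the second one, take $\psi=\omega/2$, $h=1/K$ and $T=3N$ in Section \ref{SSec:Rotate}. Then $1/N\le\eta\le1/4$, so $K\le3+\log N$. Moreover $\beta=0$, $f_t=0$, and the sequence $\bp_j$ has period $2N$. The expression \eqref{score} vanishes only if $j-t$ is a multiple of $2N$, in which case $\bp_j=\bp_t$. We may therefore skip Step 1 in the proof of Lemma \ref{L:Realize} and still have unique oracle answers. In the resulting instance $\bx(3N)=\bx(N)$, so the run is periodic from step $N$ on. The values $F_t$ are constant for $N\le t\le3N$. Hence the error is at least $chLD^2$ for all $t\ge N$.
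\end{proof}

\section{Discussion and Future Work}
\subsection{Relation to Earlier Results}
For identical blocks and a fixed order, the worst-case number of iterations needed by a descent strategy to reach a small error $\varepsilon LD^2$ is $\min\{\Theta(N/\varepsilon),\,e^{\Theta(1/\varepsilon)}\}$. The estimates of order $N/k$ in \cite{BPS,BHPW} give no decay for $k\le N$, which is the relevant regime for a large population, and Theorem \ref{T:Upper} supplies one. Theorem \ref{T:Lower} shows that the factor $N$ in the adaptive estimate of \cite{BPS} is exact once $k$ exceeds $N\log N$, even for identical blocks. The better guarantee of the predefined stepsize in \cite{BPS} thus reflects a true difference between the strategies. Together with Proposition \ref{P:Random}, the lower bound also gives an exponential separation, uniformly in $N$, between a fixed order and random permutations. The separations in \cite{SY,LW} are polynomial in $N$ and concern linear rates on quadratics.

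The logarithm of Lemma \ref{L:Fourier} is a relative of the logarithm of triangular truncation \cite{KP}, which enters the analysis of cyclic coordinate descent as a multiplicative loss \cite{SH}. Here it determines the rate itself. Interpolating a smooth convex function along a regular polygon is an idea that was used in \cite{GTD} to produce cycles of the heavy-ball method.

\subsection{Open Questions}
Our results describe the order of the worst case, and the constants in the upper and lower bounds are far apart. They do not predict the behavior on typical data. We leave the following questions open.
\begin{itemize}
	\item {\bf Fixed dimension.} The dimension of our examples grows with $N$ and $k$. Is there a polynomial rate, uniform in $N$, for identical blocks in $\real^m$ with $m$ fixed?
	\item {\bf Quadratic objectives.} The functions in Theorem \ref{T:Lower} are obtained by interpolation. What is the analogue of \eqref{main} for least squares?
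	\item {\bf The number of distinct blocks.} What is the best factor that can replace $\sqrt M$ in Theorem \ref{T:Upper}? The example of Section \ref{SSec:Distinct}, with $k=\lfloor N/20\rfloor$, shows that it is at least of order $\log M$.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{L:Tech}}\label{App}
Integrals are taken over $\theta\in[-\pi,\pi]$ with respect to $d\theta/(2\pi)$. Let $\hat\bu(\theta)=\sum_t\bu_te^{-\im t\theta}$ and
\[
	\rho(\theta)=\frac{\norm{\sum_t(\bxi_{t+1}-\bxi_t)e^{-\im t\theta}}}{|e^{\im\theta}-1|},\qquad\kappa_v(\theta)=\min\{1,v^2\theta^2\}.
\]
The functions $\kappa_v\rho^2$ are bounded, so all the integrals below are finite. The Fourier transforms of $\bxi_{t+w}-\bxi_t$ and of $\bxi_{t+w}-2\bxi_t+\bxi_{t-w}$ have norms $2|\sin(w\theta/2)|\rho$ and $4\sin^2(w\theta/2)\rho$. In particular, $Y_w=\int4\sin^2(w\theta/2)\rho^2$. We use two elementary bounds:
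\begin{equation}\label{kernel}
	\sin^2\frac{w\theta}{2}\le\kappa_v\quad(1\le w\le v),\qquad\frac1v\sum_{w=1}^v4\sin^2\frac{w\theta}{2}\ge\frac{\kappa_v}{8}.
\end{equation}
The first is clear. For the second, if $v|\theta|\le\pi$, then $|\sin(w\theta/2)|\ge w|\theta|/\pi$, and the average is at least $4v^2\theta^2/(3\pi^2)$. If $v|\theta|>\pi$, then $\sum_{w=1}^v\cos w\theta\le1/(2|\sin(\theta/2)|)\le v/2$, and the average is at least $1$.

From \eqref{kernel}, \eqref{hyp} and Parseval's identity we obtain
\begin{equation}\label{scale}
	\int\kappa_v\rho^2\le8\max_{1\le w\le v}Y_w\le8\sigma v+32v\int\kappa_v\,\rho\norm{\hat\bu}.
\end{equation}
We combine these inequalities over $J+1$ dyadic scales, with linearly growing weights. Let $v_0=\lfloor V/2^J\rfloor\ge V/2^{J+1}$ and $v_j=2^jv_0\le V$, and put
\[
	q=\sum_{j=0}^J(j+1)\frac{\kappa_{v_j}}{v_j^2},\qquad r=\sum_{j=0}^J(j+1)\frac{\kappa_{v_j}}{v_j},\qquad Q=\int q\rho^2 .
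\]
We claim that $r\le8\sqrt q$ pointwise. If $v_0|\theta|>1$, then $r\le4/v_0$ and $q\ge1/v_0^2$. Otherwise, let $l$ be the largest index $j\le J$ with $v_j|\theta|\le1$. Then
\[
	q\ge\frac{(l+1)(l+2)}{2}\theta^2\ge\frac{(l+2)^2\theta^2}{4},\qquad
	r\le2(l+1)|\theta|+|\theta|\sum_{n\ge0}\frac{l+2+n}{2^n}=4(l+2)|\theta|,
\]
which proves the claim.

Multiply \eqref{scale} at $v=v_j$ by $(j+1)/v_j^2$ and sum over $j$. The claim and the Cauchy--Schwarz inequality give $Q\le32\sigma/v_0+256\,U\sqrt Q$. Hence
\[
	\sqrt Q\le256\,U+8\sqrt{2^J\sigma/V}.
\]
Finally, $\kappa_v/v^2$ is non-increasing in $v$, so $q\ge(J+1)^2\kappa_V/(2V^2)$. For $1\le v\le V$, the first bound in \eqref{kernel} gives
\[
	Y_v\le4\int\kappa_V\rho^2\le\frac{8V^2Q}{(J+1)^2},
\]
and the lemma follows.\hfill$\Box$

\end{document}
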